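# Broken Cycles and the Accuracy of Junction Graph Approximations

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Junction graphs and region graphs are two standard ways of improving on the Bethe approximation. Junction graphs are the simpler, since ordinary belief propagation runs on them unchanged. We ask how much accuracy this simplicity costs, and answer the question for ferromagnetic Ising models.

We associate with every junction graph a set of "broken" cycles of the model. We show that well-separated broken cycles each add a definite amount to the error in the free energy, at any temperature and in any fields. This strengthens Ruozzi's inequality for the Bethe partition function.

We then consider the $d$-dimensional cubic lattice. Away from the critical point, the best junction graph with at most $k$ variables per region has an error per site of order exactly $k^{-2/(d-1)}$. In two dimensions the cluster variation method has an error that is exponentially small in $k$. Accuracy $\epsilon$ therefore needs belief tables of size $\exp(\Theta(\epsilon^{-1/2}))$ with junction graphs, but only of size polynomial in $1/\epsilon$ with region graphs.

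Finally, we give graphs of degree six on which the junction graph error cannot fall faster than $1/\ln^2 k$.

## I. Introduction

Belief propagation (BP) is widely used to approximate partition functions and marginal probabilities. It is least reliable on graphs with many short cycles, and the usual remedy is to let groups of variables exchange messages. Yedidia, Freeman and Weiss [1] organized the ways of doing this into a hierarchy. Their *region graphs* include as special cases Kikuchi's cluster variation method [2] and a generalization of the *junction graphs* of Aji and McEliece [3].

Junction graphs are attractive because their messages obey the ordinary sum-product rules. They appear in artificial intelligence as join graphs [4] and cluster graphs [5], and the same idea underlies block BP for tensor networks [6]. They range from the Bethe approximation to the exact junction tree algorithm. General region graphs need more complicated updates, whose convergence is more delicate [7], [8].

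It is noted in [1] that some region graph approximations do not come from junction graphs. That leaves open whether the extra generality is needed, since a well-chosen junction graph with regions of similar size might be just as accurate. We therefore ask: *how accurate is the best junction graph whose regions have at most $k$ variables?* We place no limit on the number of regions, their shapes, or their connections. To our knowledge this question has not been studied.

For the Ising ferromagnet on a $d$-dimensional lattice of side $L\ge 4dk$, we prove that

$$c\,k^{-2/(d-1)}\;\le\;\inf_{\mathcal J}\frac{|\ln Z-\ln Z_{\mathcal J}|}{L^d}\;\le\;C\left(k^{-2/(d-1)}+L^{-1}\right). \tag{1}$$

Here $Z_{\mathcal J}$ is the estimate of the partition function $Z$ given by the junction graph $\mathcal J$. The positive constants depend only on $d\geq 2$, the temperature and the field. The lower bound always holds, and the upper bound holds everywhere except at the critical point. For $d=2$, also away from the critical point, the cluster variation method replaces $k^{-2}$ by $e^{-ck}$.

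The closest earlier result is due to Ruozzi [9]. He proved the conjecture of Sudderth, Wainwright and Willsky [10] that the Bethe approximation never overestimates the partition function of a ferromagnet. His proof uses Vontobel's description of the Bethe approximation by graph covers [11]. We use both tools, and what we add is a lower bound on the size of the gap that applies to every junction graph. The loop series [12] expresses the Bethe gap exactly, but in general fields its terms have both signs. In the different setting of matchings, Csikvári [13] showed that short cycles force a gap from the tree value.

As for upper bounds, one can delete edges until the graph falls into tractable pieces [14]. On a lattice this gives an error of order $k^{-1/(d-1)}$, which has half the exponent in (1). The convergence of two-dimensional cluster variation hierarchies goes back to Kikuchi and Brush [15] and Schlijper [16], and exponential rates are seen in recent computations [17]. We claim no novelty for that phenomenon, but we include a proof in the form that our comparison requires.

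The paper is organized as follows. Section II reviews junction graphs and the published results that we use. Section III defines broken cycles, and section IV bounds their cost. Section V shows that a junction graph with small regions must break many short cycles. Section VI constructs junction graphs that match the resulting bound, and section VII makes the comparison with the cluster variation method. Section VIII discusses the limits of the results. Two technical estimates are proved in the appendices.

## II. Ferromagnets and Junction Graphs

Let $G=(V,E)$ be a finite simple graph, with a variable $x_i=\pm1$ at each of its $N$ sites. A *ferromagnet* on $G$ is a distribution $p(\mathbf x)=f(\mathbf x)/Z$, where

$$f(\mathbf x)=\prod_{ij\in E}e^{J_{ij}x_ix_j}\prod_{i\in V}e^{h_ix_i},\qquad J_{ij}\ge0 . \tag{2}$$

The fields $h_i$ may have either sign. There is one factor for each edge and one for each site.

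### A. The Junction Graph Free Energy

We follow appendix A of [1]. A *region* is a set of variables and factors that includes the arguments of each of its factors. A *junction graph* $\mathcal J$ is a finite bipartite graph of "large" and "small" regions, subject to two conditions:

1. Each small region is contained in every large region to which it is joined by an arc.
2. For each variable and each factor, the regions containing it induce a nonempty tree.

We write $T_i$ for the tree of variable $i$, and $S(\alpha)$ for the small end of the arc $\alpha$. The *width* of $\mathcal J$ is the largest number of variables in a region.

Beliefs $b=\{b_R\}$ are probability distributions on the states of the regions. They are *consistent* if, along every arc, the belief of the large region marginalizes to that of the small one. Consistent beliefs give each factor a single marginal, so the average energy $U(b)=-\langle\ln f\rangle_b$ is well defined. The free energy is $F_{\mathcal J}=U-H_{\mathcal J}$, where

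$$H_{\mathcal J}(b)=\sum_{R}H(b_R)-\sum_{\alpha}H(b_{S(\alpha)}) \tag{3}$$

and $H$ is the Shannon entropy. The first sum runs over all regions and the second over all arcs. We set

$$\ln Z_{\mathcal J}=-\min_{b\ \rm consistent}F_{\mathcal J}(b). \tag{4}$$

The beliefs at any BP fixed point on $\mathcal J$ are consistent. An upper bound on $Z_{\mathcal J}$ therefore also bounds the estimate obtained from every fixed point.

### B. Log-supermodular Functions

A non-negative function $\Psi$ of binary variables is *log-supermodular* if

$$\Psi(\mathbf u)\Psi(\mathbf v)\le\Psi(\mathbf u\vee\mathbf v)\Psi(\mathbf u\wedge\mathbf v),$$

where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. The function (2) has this property, and summing over some of the variables preserves it [18].

Given binary vectors $\mathbf y^1,\dots,\mathbf y^M$, we obtain the *sorted* vectors $\mathbf z^1\ge\dots\ge\mathbf z^M$ by arranging the $M$ values of each coordinate in decreasing order. Sorting can be done by repeatedly replacing two vectors by their maximum and minimum. Hence every log-supermodular $Q$ satisfies

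$$\prod_{s}Q(\mathbf y^s)\le\prod_{s}Q(\mathbf z^s). \tag{5}$$

We also need the following theorem of Ruozzi [9]. Let $\Psi(\mathbf y^1,\dots,\mathbf y^M)$ be log-supermodular in all of its variables jointly, and let $\Phi\ge0$. If $\Psi(\mathbf y^1,\dots,\mathbf y^M)\le\prod_s\Phi(\mathbf z^s)$ for all arguments, then

$$\sum_{\mathbf y^1,\dots,\mathbf y^M}\Psi(\mathbf y^1,\dots,\mathbf y^M)\le\Big(\sum_{\mathbf y}\Phi(\mathbf y)\Big)^M. \tag{6}$$

## III. Kept and Broken Cycles

As we travel around a cycle of $G$, we can follow its variables through the junction graph, switching from one variable to the next in a region that holds their common factor. This gives a closed walk in $\mathcal J$. What matters is whether the walk cancels completely when its backtracking steps are removed.

**Definitions:** Let $\Gamma$ be the free group with one generator for each arc of $\mathcal J$. The *word* of a walk in $\mathcal J$ is the product of its arcs, where an arc is inverted if it is crossed from the small region to the large one. Choose a base region $R_i$ in each $T_i$. For $R\in T_i$, let $w_i(R)$ be the word of the path from $R_i$ to $R$ in $T_i$. For each edge $ij$, choose a region $R_{ij}$ that contains its factor, and put

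$$g_{ij}=w_i(R_{ij})\,w_j(R_{ij})^{-1}. \tag{7}$$

For a cycle $C=(i_1,\dots,i_\ell)$ of $G$, let $g_C=g_{i_1i_2}g_{i_2i_3}\cdots g_{i_\ell i_1}$. The cycle is *kept* if $g_C=1$, and *broken* otherwise.

The element $g_{ij}$ does not depend on the choice of $R_{ij}$, because the tree of the factor is connected and lies in both $T_i$ and $T_j$. Changing the base regions only conjugates $g_C$. Whether a cycle is broken is therefore a property of $\mathcal J$ alone.

A cycle whose factors all lie in one region is kept. In the Bethe approximation every cycle is broken.

For an intermediate example, number the sites of a 3 by 3 lattice row by row. Take large regions with variables $\{1,2,4,5\}$, $\{2,3,5,6\}$, $\{5,6,8,9\}$ and $\{4,5,7,8\}$. Join them in a ring through the small regions $\{2\}$, $\{5,6\}$, $\{5,8\}$ and $\{4,5\}$, and place the factor of edge $25$ in the first large region. Then the cycle $(2,3,6,5)$ is broken, even though one region contains all four of its variables. Variable 2 passes directly between the first two large regions, while variable 5 must go the other way around the ring.

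### A. Covers

Choose a permutation of $\{1,\dots,M\}$ for every arc, and call this choice $\pi$. It defines a right action $s\mapsto sg$ of $\Gamma$ on $\{1,\dots,M\}$.

**Definition:** The *cover* $G^\pi$ has sites $(i,s)$, and an edge from $(i,s)$ to $(j,sg_{ij})$ for every $ij\in E$ and every $s$. It inherits the couplings and fields of $G$. We denote its partition function by $Z(\pi)$.

The next theorem is Vontobel's counting argument [11], applied to junction graphs.

**Theorem 1:** *(Counting in covers)* If the permutations are independent and uniform, then

$$\limsup_{M\to\infty}\frac1M\ln\mathbb E\,Z(\pi)=\ln Z_{\mathcal J}. \tag{8}$$

*Proof:* Give each region $R$ a list of $M$ states $\mathbf x_R^1,\dots,\mathbf x_R^M$. Call the lists *compatible* if, for every arc $\alpha$ from a large region $R$ to a small region $S$ and every $s$, the state $\mathbf x_R^s$ restricts to $\mathbf x_S^{s\alpha}$.

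The arcs that constrain variable $i$ are exactly those of the tree $T_i$. Compatible lists therefore correspond one-to-one to configurations of $G^\pi$, with the spin at $(i,s)$ appearing in region $R$ at position $sw_i(R)$. Let $b_R$ be the empirical distribution of the list of $R$. By (7), the weight of the configuration is $e^{-MU(b)}$.

Let $\mathcal N(b_R)$ be the number of lists with empirical distribution $b_R$. Fixed lists are compatible with probability $\prod_\alpha\mathcal N(b_{S(\alpha)})^{-1}$ if $b$ is consistent, and with probability zero otherwise. Since $\ln\mathcal N(b_R)=MH(b_R)+O(\ln M)$, we obtain

$$\mathbb E\,Z(\pi)=\sum_b e^{-MF_{\mathcal J}(b)+O(\ln M)}. \tag{9}$$

The sum runs over the polynomially many consistent beliefs whose entries are multiples of $1/M$. Rational points are dense in the polytope of consistent beliefs, and $F_{\mathcal J}$ is continuous, so (8) follows. ■

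### B. Separators

**Definition:** Given elements $\gamma_i\in\Gamma$ on the sites of a subgraph of $G$, we call an edge $ij$ of that subgraph *satisfied* if $\gamma_ig_{ij}=\gamma_j$. We write $G_\gamma$ for the graph formed by those sites and the satisfied edges.

If three edges of a kept 4-cycle are satisfied, then so is the fourth. We will use this fact to produce many satisfied edges. The next theorem limits how well connected they can be. Its proof unfolds the junction graph into a tree decomposition, an idea that also appears in structural graph theory [19].

**Theorem 2:** *(Small separators)* Let $\mathcal J$ have width at most $k$. For every $\gamma$ and every set $A$ of sites of $G_\gamma$, there is a set $X$ of at most $k$ sites such that each component of $G_\gamma-X$ contains at most half of $A$.

*Proof:* Form the graph with nodes $(R,g)$, $g\in\Gamma$, in which $(R,g)$ is joined to $(S,g\alpha)$ for each arc $\alpha$ from $R$ to $S$. This graph is a forest, because a cycle in it would spell a nonempty reduced word equal to $1$.

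To site $i$ assign the finite subtree $\{(R,\gamma_iw_i(R)):R\in T_i\}$. By (7), the subtrees of the two ends of a satisfied edge intersect. A node $(R,g)$ belongs to the subtree of $i$ only if $i\in R$, so it belongs to at most $k$ subtrees.

Thus $G_\gamma$ has a tree decomposition whose bags have at most $k$ sites. In any tree decomposition, some bag has the stated separating property [20]. ■

## IV. The Free Energy Cost of a Broken Cycle

Summing over the spins of a cycle gives the trace of a 2 by 2 transfer matrix, which is a sum of two eigenvalues. In a random cover, a broken cycle unrolls into a few very long cycles, and only the larger eigenvalue survives. We now show that the rest of the graph cannot make up for this loss.

**Definitions:** A family of cycles is *separated* if its cycles are vertex-disjoint, have no chords, and are not joined to each other by any edge. For a cycle $C$ we put

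$$\tau_C=\prod_{ij\in C}\tanh J_{ij}\;\prod_{i\in C}\exp\Big(-2|h_i|-2\sum_{j\notin C}J_{ij}\Big). \tag{10}$$

**Theorem 3:** *(Cost of broken cycles)* For every ferromagnet, every junction graph, and every separated family $\mathcal C$ of broken cycles,

$$Z\;\ge\;Z_{\mathcal J}\prod_{C\in\mathcal C}(1+\tau_C). \tag{11}$$

*Proof:* Let $W$ be the set of sites on no cycle of $\mathcal C$. Let $f_W$ be the product of the factors whose arguments all lie in $W$.

*Step 1: the original graph.* Fix the spins $\mathbf y$ on $W$. A site $i$ of a cycle $C$ then feels the field $\theta_i=h_i+\sum_{j\in W}J_{ij}y_j$. The sum over the spins of $C$ is the trace of

$$A_C(\mathbf y)=\prod_{ij\in C}\begin{pmatrix}e^{\theta_i}&0\\0&e^{-\theta_i}\end{pmatrix}\begin{pmatrix}e^{J_{ij}}&e^{-J_{ij}}\\e^{-J_{ij}}&e^{J_{ij}}\end{pmatrix}, \tag{12}$$

with the product taken in order around the cycle.

Write $\rho$ for the largest eigenvalue of a positive matrix. We have $\det A_C=\prod 4\sinh J_{ij}\cosh J_{ij}$, and taking operator norms gives $\rho(A_C)\le\prod 2e^{|\theta_i|}\cosh J_{ij}$. Therefore

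$$\operatorname{tr}A_C=\rho(A_C)\left(1+\frac{\det A_C}{\rho(A_C)^2}\right)\ge\rho(A_C)(1+\tau_C). \tag{13}$$

Define $\Phi(\mathbf y)=f_W(\mathbf y)\prod_C\rho(A_C(\mathbf y))$. Since the family is separated, $Z=\sum_{\mathbf y}f_W\prod_C\operatorname{tr}A_C$. Hence

$$\sum_{\mathbf y}\Phi(\mathbf y)\le Z\prod_C(1+\tau_C)^{-1}. \tag{14}$$

*Step 2: one cycle in a cover.* Fix the spins $y_j^s$ at the sites $(j,s)$ of $G^\pi$ with $j\in W$. Let $\mathbf z^1,\dots,\mathbf z^M$ be the sorted vectors. The sites above $C$ form disjoint cycles, one for each orbit $O$ of $g_C$ on $\{1,\dots,M\}$. The cycle belonging to $O$ winds $|O|$ times around $C$. Let $B_O$ be its transfer matrix. We claim that

$$\prod_O\rho(B_O)\le\prod_{s=1}^M\rho(A_C(\mathbf z^s)). \tag{15}$$

To prove this, unroll $C$ into an open chain that makes $t$ turns. Give each occurrence of a site $i$ in the chain its own boundary spin for each neighbor $j\in W$, attached with coupling $J_{ij}$. Let $Q_t(\mathbf u)$ be the partition function of the chain when the boundary spins are fixed to $\mathbf u$. It is a marginal of a ferromagnetic weight, so it is log-supermodular.

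For each $s$, lift the chain to a walk in $G^\pi$ that starts at $(i_1,s)$. The fixed spins next to this walk give a boundary vector $\mathbf u^s$. Consider any one boundary spin, belonging to the neighbor $j$. As $s$ varies, its values run through a permutation of $y_j^1,\dots,y_j^M$. Sorting the vectors $\mathbf u^s$ therefore gives vectors $\mathbf v^s$ that repeat the values $z^s_j$ on every turn. By (5),

$$\prod_sQ_t(\mathbf u^s)^{1/t}\le\prod_sQ_t(\mathbf v^s)^{1/t}. \tag{16}$$

Now let $t\to\infty$. By the Perron–Frobenius theorem, $Q_t(\mathbf v^s)^{1/t}$ tends to $\rho(A_C(\mathbf z^s))$. For $s\in O$, the lifted walk is periodic with a period of $|O|$ turns, so $Q_t(\mathbf u^s)^{1/t}$ tends to $\rho(B_O)^{1/|O|}$. This proves (15).

*Step 3: the whole cover.* Let $\Psi(\mathbf y^1,\dots,\mathbf y^M)$ be the weight on $G^\pi$, summed over all spins above the cycles of $\mathcal C$. It is log-supermodular. It equals the product of the lifted factors of $f_W$ and all the traces $\operatorname{tr}B_O$.

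By (5), applied to one factor at a time, the lifted factors of $f_W$ have product at most $\prod_sf_W(\mathbf z^s)$. Also $\operatorname{tr}B_O\le2\rho(B_O)$. Let $\kappa(\pi)$ be the total number of orbits of the elements $g_C$, $C\in\mathcal C$. Then (15) gives

$$\Psi(\mathbf y^1,\dots,\mathbf y^M)\le2^{\kappa(\pi)}\prod_s\Phi(\mathbf z^s). \tag{17}$$

Applying (6) to $2^{-\kappa(\pi)}\Psi$ and using (14), we find

$$Z(\pi)\le2^{\kappa(\pi)}\Big(Z\prod_C(1+\tau_C)^{-1}\Big)^M. \tag{18}$$

Because the cycles are broken, no $g_C$ equals $1$. Appendix A shows that in this case $\mathbb E\,2^{\kappa(\pi)}=e^{o(M)}$. Theorem 1 now gives (11). ■

For the Bethe approximation on a single cycle in zero field, $Z/Z_{\mathcal J}=1+\prod\tanh J_{ij}$, so (11) is an equality. With $\mathcal C$ empty, the theorem says that $Z_{\mathcal J}\le Z$, which in the Bethe case is the inequality of [9].

We can also say precisely when there is no error.

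**Theorem 4:** *(Exactness)* If $J_{ij}>0$ on every edge, then $Z_{\mathcal J}=Z$ if and only if every cycle is kept.

*Proof:* If every cycle is kept, every cover consists of $M$ disjoint copies of $G$, and Theorem 1 gives $Z_{\mathcal J}=Z$. Otherwise take a shortest broken cycle. It has no chord, because a chord would split it into two shorter cycles, at least one of them broken. Theorem 3 applies to this cycle, and $\tau_C>0$. ■

## V. Counting Broken Cycles

In this section we assume that

$$0<J_-\le J_{ij}\le J_+\ \text{ on every edge},\qquad |h_i|\le h_+ . \tag{19}$$

In a graph of maximum degree $2d$, every 4-cycle $C$ then has

$$\tau_C\ge\tau_d:=\tanh^4(J_-)\,e^{-8h_+-16(d-1)J_+}. \tag{20}$$

### A. Cubic Lattices

Let $G$ be the nearest-neighbor graph on $\Lambda=\{0,\dots,L-1\}^d$, with $d\ge2$. We write $e_1,\dots,e_d$ for the unit vectors, and we call the 4-cycles of $G$ *plaquettes*.

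The next proof combines Theorem 2 with two familiar averaging devices: filling cycles from a random root [21], and bounding cuts by canonical paths [22].

**Theorem 5:** *(Broken plaquettes)* Let $\mathcal J$ have width at most $k$, and suppose $n^{d-1}\ge4dk$. Then every cube of $n^d$ sites in $\Lambda$ contains at least $n^{d-2}/2$ broken plaquettes.

*Proof:* Let the cube contain $m$ broken plaquettes. The *canonical path* from a site $o$ to a site $i$ moves straight along direction $1$ until the first coordinate is correct, then along direction $2$, and so on. For a root $o$ in the cube, let $\gamma_i$ be the product of the elements (7) along the canonical path from $o$ to $i$. Every edge of these paths is satisfied.

Consider the edge from $i$ to $i+e_a$. After their first $a$ coordinates have been corrected, the canonical paths to its two ends have reached neighboring sites. The edge between those sites lies on one of the two paths, so it is satisfied. From there the paths run in parallel and bound a ladder of plaquettes. If all these plaquettes are kept, each rung in turn is satisfied, including the last one, which is our edge.

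Now fix a plaquette that spans directions $a<a'$. It can lie only on ladders of edges in direction $a$. To lie on the ladder of $(o,i)$, it must match the coordinates of $i$ before $a'$ and the coordinates of $o$ after $a'$. This fixes $d-1$ of the $2d$ coordinates, and leaves at most $n^{d+1}$ pairs $(o,i)$. Averaging over the $n^d$ roots, we find a root for which at most $nm$ edges are unsatisfied.

For this root apply Theorem 2, with $A$ the whole cube. Delete the unsatisfied edges and all edges that meet $X$. We have deleted at most $nm+2dk$ edges, and every remaining component has at most $n^d/2$ sites. So at least $n^{2d}/2$ ordered pairs of sites lie in different components, and the canonical path of each such pair uses a deleted edge.

Any one edge lies on at most $n^{d+1}/2$ canonical paths. Indeed, it fixes $d-1$ coordinates of the pair and leaves $d-1$ free. The remaining two must lie on opposite sides of the edge, which allows at most $n^2/2$ choices. Hence

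$$nm+2dk\ge n^{d-1}, \tag{21}$$

and the theorem follows. ■

**Theorem 6:** *(Lower bound on lattices)* Assume (19). Let $n=\lceil(4dk)^{1/(d-1)}\rceil$ and $L\ge n$. Every junction graph of width at most $k$ satisfies

$$\frac{\ln Z-\ln Z_{\mathcal J}}{L^d}\ \ge\ \frac{\ln(1+\tau_d)}{2^{d+5}\,d^3\,n^2}. \tag{22}$$

*Proof:* The lattice contains at least $(L/2n)^d$ disjoint cubes of side $n$. By Theorem 5, it has at least $L^d/(2^{d+1}n^2)$ broken plaquettes.

Fewer than $8d$ sites lie within distance one of a given plaquette, and each site lies on fewer than $2d^2$ plaquettes. A greedy choice therefore gives a separated family that contains at least a fraction $1/(16d^3)$ of the broken plaquettes. Apply Theorem 3 to this family. ■

This proves the lower bound in (1).

### B. Products of Graphs with Large Girth

Other graphs of bounded degree are much less favorable. Let $Y$ be a 3-regular graph, and let $G$ be the Cartesian product of $Y$ with itself. Its sites are pairs of vertices of $Y$, and an edge of $G$ moves one member of the pair along an edge of $Y$. Thus $G$ has degree six. Each ordered pair of edges of $Y$ gives a chordless 4-cycle, which we call a *square*. There are $9N/4$ squares.

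**Theorem 7:** Assume (19). Let $r=\lceil\log_2k\rceil+3$, and suppose that $Y$ has no cycle of length at most $2r$. Every junction graph of width at most $k$ satisfies

$$\frac{\ln Z-\ln Z_{\mathcal J}}{N}\ \ge\ \frac{\ln(1+\tau_3)}{640\,r^2}. \tag{23}$$

*Proof:* Let $\delta$ be the fraction of squares that are broken. For vertices $o,o'$ of $Y$, the non-backtracking paths of length $r$ from $o$ and from $o'$ form trees $B$ and $B'$. Each has $\sigma=3\cdot2^{r-1}\ge8k$ leaves.

Let $A$ be the set of pairs $(u,v)$ consisting of a leaf of $B$ and a leaf of $B'$. The paths from $o$ to $u$ and from $o'$ to $v$ span a rectangle of $r^2$ squares. Call $(u,v)$ *bad* if one of these squares is broken. When the roots and leaves are chosen uniformly, each of the $r^2$ squares is uniformly distributed. We can therefore fix roots for which at most a fraction $\delta r^2$ of $A$ is bad.

On $B\times B'$, define $\gamma_{(u,v)}$ as the product of the elements (7) along the tree path from $(o,o')$ to $(u,o')$ and then to $(u,v)$. All tree edges in every column $\{u\}\times B'$ are satisfied. If $(u,v)\in A$ is not bad, the ladder argument of Theorem 5 shows that the path from $(o,v)$ to $(u,v)$ is satisfied as well.

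Take $X$ from Theorem 2, and choose $(u,v)$ and $(u',v')$ independently and uniformly in $A$. They lie in the same component of $G_\gamma-X$ with probability at most $1/2$.

On the other hand, they are connected through $(o,v)$ and $(u',v)$ unless one of two things happens. The first is that $X$ meets the row $B\times\{v\}$ or the column $\{u'\}\times B'$, which has probability at most $2k/\sigma\le1/4$. The second is that $(u,v)$ or $(u',v)$ is bad, which has probability at most $2\delta r^2$. It follows that $\delta\ge1/(8r^2)$.

At most 20 sites lie within distance one of a square, and each site lies on 9 squares. So there is a separated family of at least $(9N/4)\,\delta/180$ broken squares, and Theorem 3 gives (23). ■

## VI. Junction Graphs of Optimal Order

We return to the cubic lattice, now with $J_{ij}=\beta>0$ and $h_i=h\ge0$. Theorem 5 allows as few as order $n^{d-2}$ broken plaquettes per cube of side $n$. This suggests a junction graph that makes errors only where the faces of such cubes meet. We will bound its error by inserting the marginals of an infinite-volume Gibbs measure into its free energy.

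### A. Locality of Conditional Entropies

Let $\mu_r$ be the Ising distribution on $\Delta_r=\{-r,\dots,r\}^d$ with all spins outside fixed to $+1$. Let $\mu$ be the limit of $\mu_r$ as $r\to\infty$. It is a translation-invariant Gibbs measure. We use the standard monotonicity of ferromagnets: raising boundary spins or fields raises the expectation of every increasing function [23]. Put

$$\eta(r)=\mu_r(x_0=1)-\mu(x_0=1)\ \ge 0. \tag{24}$$

Let $\beta_c$ be the critical coupling. For $d\ge2$ and $(\beta,h)\ne(\beta_c,0)$, the covariance of $x_0$ and $x_j$ under $\mu$ decays exponentially in $\|j\|$. The last open case of this statement was proved by Duminil-Copin, Goswami and Raoufi [24], who give references for the other cases. Appendix B deduces from it that

$$\eta(r)\le Ce^{-cr}\qquad\text{when }(\beta,h)\ne(\beta_c,0). \tag{25}$$

For finite sets of sites, $H(A)$ and $H(A\mid A')$ will denote entropies of the corresponding spins under $\mu$. We set $K=4(2d\beta+h)$.

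**Theorem 8:** Let $A\subseteq A'$ be finite sets that do not contain the site $i$. If $A'\setminus A$ is disjoint from $i+\Delta_r$, then

$$H(i\mid A)-H(i\mid A')\le K\eta(r). \tag{26}$$

*Proof:* We may take $i=0$. Let $A_0=A\cap\Delta_r=A'\cap\Delta_r$, and let $q=\mu_r(x_0=1\mid\mathbf x_{A_0})$. For $D=A$ or $D=A'$, let $q_D=\mu(x_0=1\mid\mathbf x_D)$.

Conditioning further on all spins outside $\Delta_r$, and then raising them to $+1$, shows that $q_D\le q$. Moreover $q$ is an increasing function, so its mean under $\mu$ is at most its mean under $\mu_r$, which is $\mu_r(x_0=1)$. Therefore

$$\mathbb E_\mu|q-q_D|=\mathbb E_\mu q-\mu(x_0=1)\le\eta(r). \tag{27}$$

Both $q$ and $q_D$ are averages of conditional probabilities of $x_0$ given all its neighbors. Their log-odds are therefore at most $K/2$ in absolute value. On that range, the binary entropy function has Lipschitz constant $K/2$. So both $H(0\mid A)$ and $H(0\mid A')$ are within $K\eta(r)/2$ of the mean binary entropy of $q$. ■

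We also need to compare the marginal $\mu_\Lambda$ with the finite model $p$. There are $2dL^{d-1}$ edges leaving $\Lambda$, so $\mu_\Lambda/p\le\exp(4d\beta L^{d-1})$ pointwise. Hence

$$\langle\ln f\rangle_\mu+H(\Lambda)=\ln Z-D(\mu_\Lambda\|p)\ \ge\ \ln Z-4d\beta L^{d-1}. \tag{28}$$

### B. The Construction

Cut $\Lambda$ along a regular grid into $\lceil L/n\rceil^d$ blocks with sides at most $n$. For a block $B$, let $B^a$ be the set of sites $i+e_a\in\Lambda\setminus B$ with $i\in B$. When it is nonempty, we call $B^a$ a *front face* of $B$ and a *back face* of the block that contains it. Let $\partial B$ be the union of the front and back faces of $B$.

Slice $B$ into layers $B_1,\dots,B_m$ according to the first coordinate, and put $B_{m+1}=\emptyset$. The junction graph $\mathcal J_n$ has three kinds of regions:

1. For each layer $B_t$ there is a large region with variables $\partial B\cup B_t\cup B_{t+1}$. It holds the field factors of the sites $i\in B_t$, and the factors of the edges from those sites to the sites $i+e_a$.
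2. The large regions of $B_t$ and $B_{t+1}$ are joined through a small region with variables $\partial B\cup B_{t+1}$. Each block thus becomes a chain of regions.
3. Each face is a small region. It is joined to the first large region of each of its two blocks.

Every factor lies in exactly one region. A site that is on no face lies in a connected piece of its block's chain. A site that is on some back faces of its block lies in the whole chain of that block, in those faces, and in the whole chains of the blocks behind them. These regions form a tree. So $\mathcal J_n$ is a junction graph, and its width is at most $(2d+2)n^{d-1}$.

**Theorem 9:** *(Upper bound on lattices)* For $1\le n\le L$,

$$\frac{\ln Z-\ln Z_{\mathcal J_n}}{L^d}\ \le\ \frac{2^dd^2K}{n^2}\sum_{r=0}^{n-1}\eta(r)+\frac{4d\beta}{L}. \tag{29}$$

*Proof:* Use the marginals of $\mu$ as beliefs. Let $B^+$ be the union of the front faces of $B$, which are disjoint.

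The chain of $B$ contributes to (3) the entropy of its first large region, plus the conditional entropy of each later large region given the preceding small region. Conditioning on more variables lowers entropy, so this contribution is at least $H(B\cup B^+)$. Each face contributes minus its own entropy. Therefore

$$H_{\mathcal J_n}\ \ge\ \sum_B\big[H(B\mid B^+)-I_B\big],\qquad I_B=\sum_aH(B^a)-H(B^+). \tag{30}$$

The set $B^+$ lies in blocks that come after $B$ in lexicographic order. The chain rule, applied in reverse order, gives $\sum_BH(B\mid B^+)\ge H(\Lambda)$.

To bound $I_B$, order the sites of each face, and let $A_i$ be the set of sites that precede $i$ in its own face. Then

$$I_B=\sum_a\sum_{i\in B^a}\Big[H(i\mid A_i)-H\big(i\mid A_i\cup B^1\cup\dots\cup B^{a-1}\big)\Big]. \tag{31}$$

For $i\in B^a$ and $a'\ne a$, let $r_{a'}(i)$ be the largest $a'$-coordinate in $B$ minus the $a'$-coordinate of $i$. With $r=\min_{a'\ne a}r_{a'}(i)$, the cube $i+\Delta_r$ misses all the other front faces. By Theorem 8, the term of $i$ in (31) is at most $K\sum_{a'\ne a}\eta(r_{a'}(i))$.

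Each value of $r_{a'}$ lies between $0$ and $n-1$, and it is taken by at most $n^{d-2}$ sites of the face. Hence

$$I_B\le d^2K\,n^{d-2}\sum_{r=0}^{n-1}\eta(r). \tag{32}$$

There are at most $(2L/n)^d$ blocks. Combining (28), (30) and (32) gives (29). ■

Away from the critical point, (25) bounds the sum in (29) independently of $n$. For $k\ge2d+2$, take the largest $n$ with $(2d+2)n^{d-1}\le k$. For $2\le k<2d+2$, use the Bethe approximation, for which uniform beliefs show that the error per site is at most $d\beta+h$. This completes the proof of (1).

## VII. Comparison with the Cluster Variation Method

Now let $d=2$ and $2\le n\le L$. Apply the cluster variation method, taking as largest regions all rectangles of $n$ columns and two rows, with the factors inside them. The resulting region graph has at most $2n$ variables per region.

For a set $S$ consisting of one row or two adjacent rows, put

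$$\mathcal H_S=\sum_{I}H(b_{I\times S})-\sum_{I'}H(b_{I'\times S}). \tag{33}$$

Here $I$ runs over the windows of $n$ consecutive columns, and $I'$ runs over the overlaps of consecutive windows. The cluster variation entropy is

$$H_{\rm CVM}=\sum_{j=0}^{L-2}\mathcal H_{\{j,j+1\}}-\sum_{j=1}^{L-2}\mathcal H_{\{j\}}. \tag{34}$$

We define $Z_{\rm CVM}$ as in (4), by the global minimum over all consistent beliefs.

**Theorem 10:** There is a constant $C$, depending only on $\beta$ and $h$, such that

$$-\frac CL\ \le\ \frac{\ln Z-\ln Z_{\rm CVM}}{L^2}\ \le\ K\eta(n-1)+\frac CL. \tag{35}$$

*Proof:* The quantity $\mathcal H_S$ is the sum over the columns of $S$ of the conditional entropy of a column given the (at most) $n-1$ columns before it. By the chain rule, it is at least the entropy of any distribution on $S$ with the given window marginals. Equality holds for the Markov chain of order $n-1$ with those marginals.

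For the right-hand inequality, use the marginals of $\mu$. Then $\mathcal H_{\{j,j+1\}}$ is at least the entropy of the two rows. By Theorem 8, $\mathcal H_{\{j\}}$ exceeds the entropy of row $j$ by at most $LK\eta(n-1)$. The chain rule over rows now gives $H_{\rm CVM}\ge H(\Lambda)-L^2K\eta(n-1)$, and we apply (28).

For the left-hand inequality, let $\phi(\mathbf u)$ be the logarithm of the product of the factors within a row in state $\mathbf u$. Consider the symmetric transfer matrix

$$T(\mathbf u,\mathbf v)=\exp\Big(\beta\,\mathbf u\cdot\mathbf v+\tfrac12\phi(\mathbf u)+\tfrac12\phi(\mathbf v)\Big), \tag{36}$$

with largest eigenvalue $\lambda$ and positive eigenvector $w$. The expression $T(\mathbf u,\mathbf v)w(\mathbf v)/(\lambda w(\mathbf u))$ is a transition probability. Since relative entropy is non-negative, every distribution on pairs of rows satisfies

$$H(\mathbf v\mid\mathbf u)+\langle\ln T\rangle\le\ln\lambda+\langle\ln w(\mathbf u)\rangle-\langle\ln w(\mathbf v)\rangle .$$

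Averaging this with the same inequality for the rows interchanged, we get

$$H(\mathbf u,\mathbf v)-\tfrac12H(\mathbf u)-\tfrac12H(\mathbf v)+\langle\ln T\rangle\le\ln\lambda . \tag{37}$$

Given any consistent beliefs, apply (37) to their Markov chain on rows $j$ and $j+1$. Its entropy is $\mathcal H_{\{j,j+1\}}$, and its two rows have entropies at most $\mathcal H_{\{j\}}$ and $\mathcal H_{\{j+1\}}$. Thus

$$\mathcal H_{\{j,j+1\}}-\tfrac12\mathcal H_{\{j\}}-\tfrac12\mathcal H_{\{j+1\}}+\langle\ln T\rangle_b\le\ln\lambda. \tag{38}$$

Sum over $j$. The result differs from $H_{\rm CVM}-U$ only by terms from the first and last rows, and these are $O(L)$ because $\mathcal H_{\{j\}}\le L\ln2$ and $|\phi|\le(\beta+h)L$. So $\ln Z_{\rm CVM}\le(L-1)\ln\lambda+O(L)$.

Finally, $Z$ is at least $e^{-(\beta+h)L}$ times the sum of the entries of $T^{L-1}$, and that sum is at least $\lambda^{L-1}$. Hence $\ln Z_{\rm CVM}\le\ln Z+O(L)$. ■

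We can now compare the two methods on a large square lattice, at any point other than the critical one. Suppose that we want an error of at most $\epsilon$ per site. By (25) and Theorem 10, the cluster variation method needs only $O(\ln(1/\epsilon))$ variables per region, so its belief tables have size polynomial in $1/\epsilon$. By Theorems 6 and 9, a junction graph needs $\Theta(\epsilon^{-1/2})$ variables in some region, and hence a full belief table of size $\exp(\Theta(\epsilon^{-1/2}))$.

## VIII. Discussion

Our bounds concern the free energy, but they also constrain the beliefs. Take $h=0$ and a fixed junction graph. The function $\ln Z_{\mathcal J}(\beta)$ is a maximum of affine functions of $\beta$. For almost every $\beta$, its derivative is $\sum_{ij}\langle x_ix_j\rangle_b$ at any minimizing $b$. At $\beta=0$ we have $Z_{\mathcal J}=Z$, by Theorem 3 and the choice of uniform beliefs. Therefore

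$$\int_0^\beta\sum_{ij\in E}\big(\langle x_ix_j\rangle_p-\langle x_ix_j\rangle_b\big)\,d\beta'=\ln Z-\ln Z_{\mathcal J}. \tag{39}$$

So, on average over edges and over couplings up to $\beta$, the minimizing beliefs underestimate the nearest-neighbor correlation by at least a constant times $k^{-2/(d-1)}$. This does not prevent an individual belief, far from every broken plaquette, from being much more accurate.

Three questions remain open.

1. At the critical point Theorems 6 and 9 both hold, but we have not shown that they match.
2. The order of the best junction graph is determined in every dimension, but we have proved an exponential advantage for region graphs only when $d=2$.
3. The lower bound uses the ferromagnetic sign of the couplings. In a spin glass the errors of different broken cycles may cancel, and a different argument would be needed.

## Appendix A: Orbits of Words in Random Permutations

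Let $g_1,\dots,g_q$ be elements of $\Gamma$ different from $1$, and let $\kappa(\pi)$ be their total number of orbits on $\{1,\dots,M\}$. We show that $\mathbb E\,2^{\kappa(\pi)}=e^{o(M)}$.

Fix an integer $m$, and let $\ell$ be $m$ times the greatest length of the words $g_1,\dots,g_q$. Form the multigraph on $\{1,\dots,M\}$ that has an edge from $s$ to $s\alpha$, labeled $\alpha$, for every $s$ and every arc $\alpha$. Its degrees do not depend on $M$. Call a cycle of this multigraph *short* if it has length at most $\ell$, counting loops and pairs of parallel edges as cycles. Let $D$ be the largest number of vertex-disjoint short cycles.

We first bound $D$. An ordered list of $t$ disjoint short cycles is specified by $t$ words of length at most $\ell$, together with $\nu$ distinct vertices, where $\nu$ is the total length. There are at most $C_1^t$ choices of words, with $C_1$ independent of $M$. There are $(M)_\nu=M(M-1)\cdots(M-\nu+1)$ choices of vertices.

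Such a list prescribes $\nu_\alpha$ distinct values of the permutation of each arc $\alpha$, with $\sum_\alpha\nu_\alpha=\nu$. It is therefore present with probability at most $\prod_\alpha1/(M)_{\nu_\alpha}\le1/(M)_\nu$. Every family of $t$ cycles is listed at least $t!$ times, so

$$\Pr(D\ge t)\le\frac{C_1^t}{t!},\qquad\text{and hence}\qquad\mathbb E\,z^D\le e^{C_1z}\quad(z\ge1). \tag{A-1}$$

Now suppose that $s$ lies in an orbit of $g_u$ of size $j\le m$. Free groups have no torsion, so the reduced form of $g_u^{\,j}$ is nonempty. Following it from $s$ gives a closed walk of length at most $\ell$ that never immediately retraces an edge. This walk contains a short cycle, which must meet a fixed family of $D$ disjoint short cycles.

So $s$ is within distance $\ell$ of a set of at most $\ell D$ vertices. There are at most $C_2D$ such points $s$, with $C_2$ independent of $M$. Each $g_u$ has at most $M/m$ orbits of size greater than $m$, and therefore

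$$\kappa(\pi)\le q\left(\frac Mm+C_2D\right). \tag{A-2}$$

By (A-1), $\limsup_M M^{-1}\ln\mathbb E\,2^{\kappa(\pi)}\le(q\ln2)/m$. Since $m$ is arbitrary, the claim follows.

## Appendix B: Relaxation of the Magnetization

We derive (25) by a standard argument; see for example [25]. It uses the Griffiths–Hurst–Sherman inequality [26], which states that $\partial^2\langle x_0\rangle/\partial h_i\partial h_j\le0$ in a ferromagnet with non-negative fields.

Let $R>r$, and add to $\mu_R$ a field of strength $4d\beta$ at every site $j$ with $\|j\|_\infty=r$. Such a site has at most $2d$ neighbors outside $\Delta_r$. Whatever the values of those neighbors, it now feels a field at least as large as it does under $\mu_r$. By monotonicity, the new mean of $x_0$ is at least $\langle x_0\rangle_{\mu_r}$.

By the Griffiths–Hurst–Sherman inequality, this mean is a concave function of the strength of the added field. It therefore lies below its tangent at strength zero, which gives

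$$\langle x_0\rangle_{\mu_r}\le\langle x_0\rangle_{\mu_R}+4d\beta\sum_{\|j\|_\infty=r}\operatorname{Cov}_{\mu_R}(x_0,x_j). \tag{B-1}$$

Letting $R\to\infty$, we obtain

$$\eta(r)\le2d\beta\sum_{\|j\|_\infty=r}\operatorname{Cov}_{\mu}(x_0,x_j). \tag{B-2}$$

The number of terms grows polynomially in $r$, so exponential decay of the covariance gives (25).

## References

[1] J. S. Yedidia, W. T. Freeman, and Y. Weiss. Constructing free energy approximations and generalized belief propagation algorithms. MERL TR-2004-040, 2004.

[2] R. Kikuchi. A theory of cooperative phenomena. *Phys. Rev.*, 81:988–1003, 1951.

[3] S. M. Aji and R. J. McEliece. The generalized distributive law and free energy minimization. In *Proc. 39th Allerton Conference*, pages 672–681, 2001.

[4] R. Mateescu, K. Kask, V. Gogate, and R. Dechter. Join-graph propagation algorithms. *J. Artificial Intelligence Research*, 37:279–328, 2010.

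[5] D. Koller and N. Friedman. *Probabilistic Graphical Models*. MIT Press, 2009.

[6] C. Guo, D. Poletti, and I. Arad. Block belief propagation algorithm for two-dimensional tensor networks. *Phys. Rev. B*, 108:125111, 2023.

[7] A. Pelizzola. Cluster variation method in statistical physics and probabilistic graphical models. *J. Phys. A*, 38:R309–R339, 2005.

[8] J. Tindall, G. M. Sommers, and H. Kappen. Contracting tensor networks with generalized belief propagation. arXiv:2604.24760, 2026.

[9] N. Ruozzi. The Bethe partition function of log-supermodular graphical models. In *Advances in Neural Information Processing Systems 25*, 2012.

[10] E. B. Sudderth, M. J. Wainwright, and A. S. Willsky. Loop series and Bethe variational bounds in attractive graphical models. In *Advances in Neural Information Processing Systems 20*, 2007.

[11] P. O. Vontobel. Counting in graph covers: a combinatorial characterization of the Bethe entropy function. *IEEE Trans. Info. Theory*, 59:6018–6048, 2013.

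[12] M. Chertkov and V. Y. Chernyak. Loop series for discrete statistical models on graphs. *J. Stat. Mech.*, P06009, 2006.

[13] P. Csikvári. Matchings in vertex-transitive bipartite graphs. *Israel J. Math.*, 215:99–134, 2016.

[14] K. Jung and D. Shah. Local algorithms for approximate inference in minor-excluded graphs. In *Advances in Neural Information Processing Systems 20*, 2007.

[15] R. Kikuchi and S. G. Brush. Improvement of the cluster-variation method. *J. Chem. Phys.*, 47:195–203, 1967.

[16] A. G. Schlijper. Convergence of the cluster-variation method in the thermodynamic limit. *Phys. Rev. B*, 27:6841–6848, 1983; and Exact variational methods and cluster-variation approximations. *J. Stat. Phys.*, 35:285–301, 1984.

[17] E. V. Votyakov. A universal cluster variation solver in the Hadamard basis: controlled accuracy for the Ising model in two and three dimensions. arXiv:2612.15298, 2026.

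[18] S. Karlin and Y. Rinott. Classes of orderings of measures and related correlation inequalities I. *J. Multivariate Analysis*, 10:467–498, 1980.

[19] R. Diestel, R. W. Jacobs, P. Knappe, and J. Kurkofka. Canonical graph decompositions via coverings. arXiv:2207.04855, 2022.

[20] N. Robertson and P. D. Seymour. Graph minors II: algorithmic aspects of tree-width. *J. Algorithms*, 7:309–322, 1986.

[21] M. Gromov. Singularities, expanders and topology of maps, part 2. *Geom. Funct. Anal.*, 20:416–526, 2010.

[22] M. Jerrum and A. Sinclair. Approximating the permanent. *SIAM J. Comput.*, 18:1149–1178, 1989.

[23] S. Friedli and Y. Velenik. *Statistical Mechanics of Lattice Systems*. Cambridge University Press, 2017.

[24] H. Duminil-Copin, S. Goswami, and A. Raoufi. Exponential decay of truncated correlations for the Ising model in any dimension for all but the critical temperature. *Comm. Math. Phys.*, 374:891–921, 2020.

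[25] J. Bricmont, J. L. Lebowitz, and C.-E. Pfister. On the local structure of the phase separation line in the two-dimensional Ising system. *J. Stat. Phys.*, 26:313–332, 1981.

[26] R. B. Griffiths, C. A. Hurst, and S. Sherman. Concavity of magnetization of an Ising ferromagnet in a positive external field. *J. Math. Phys.*, 11:790–795, 1970.
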